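\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\km}{\mathrm{km}}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{o_{\bbP}}
\newcommand{\Op}{O_{\bbP}}
\allowdisplaybreaks

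\begin{document}

\title{\Large\bf How much covariate adjustment can be done by design?\\ The information bound for unadjusted survival analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted randomization lets an analysis ignore the covariates and still benefit from them. With uncensored outcomes, a fine enough design recovers the whole benefit. This article determines how much can be recovered under right censoring. We call an analysis blind if it sees only the unordered outcomes in each arm and enrollment wave. We find the exact local asymptotic minimax risk for the two survival curves, jointly over all blind analyses and all designs with a given allocation ratio, including designs that adapt to partial follow-up. This risk exceeds the semiparametric efficiency bound precisely when covariates are still prognostic for patients who drop out after the last assignment. The proof establishes local asymptotic normality for data whose links to the covariates have been removed. For designs based on baseline covariates, the bound is explicit and the Kaplan-Meier estimator attains it under fine stratification. We also construct a design whose vanishingly small last wave cancels the effect of all earlier dropout on the entire Kaplan-Meier process. Under a Cox model, such cancellation is possible if and only if the risk score takes infinitely many values.
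\end{abstract}

\noindent{\it Keywords:} Broken sample; Covariate adjustment; Exchangeable pairs; Local asymptotic minimax risk; Rerandomization; Right censoring

\section{Introduction}\label{sec:intro}

Rerandomization \citep{Morgan2012} moves the use of baseline covariates from the analysis of an experiment to its design. Its large-sample theory has been developed for the difference in means \citep{Li2018}, for M-estimators \citep{WangLi2024}, and for finely stratified versions of the design \citep{Cytrynbaum2024}. For parameters defined by moment conditions, the move can be complete. \citet{Bai2026} showed that the unadjusted estimator is semiparametrically efficient under a highly stratified design, and \citet{LiSimchi2026} obtained a sequential counterpart. No design improves on the efficiency bound itself \citep{Armstrong2022}. \citet{Cytrynbaum2026} showed that the approach to this bound can fail when the covariate dimension is large.

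For survival outcomes, \citet{ChenLi2026} proved that rerandomization tightens the limiting process of the Kaplan-Meier (KM) estimator and leaves that of the debiased machine learning (DML) estimator of \citet{Westling2024} unchanged. In their simulations DML remained the more precise, even after rerandomization. \citet{YeShao2020} had found a similar ordering between the log-rank test under covariate-adaptive randomization and a correctly specified model-based test. These are comparisons of particular procedures. They leave open whether the shortfall is due to the design, to the estimator, or to neither. A better balance criterion, a better unadjusted estimator, or a design that reacts to early follow-up might each remove it. Recent work on efficient survival trials does not settle this, since it uses the covariates in the analysis \citep{Lou2026,WangFrauen2026}.

We answer the question by optimizing over the design and the analysis together. An analysis is \emph{blind} if it depends only on the unordered outcomes in each arm and enrollment wave. It need not be linear, smooth or regular. Our main result, Theorem~\ref{thm:bound}, gives the exact local asymptotic minimax risk of blind estimation of the two survival curves. The optimal limit is $\bbG+\bbH$, where $\bbG$ is the limit of the DML estimator and $\bbH$ is an independent Gaussian process. Theorem~\ref{thm:gap} shows that $\bbH$ is generated by the dropout that occurs after the last assignment, and gives its covariance in closed form for the main classes of designs. Thus efficiency by design fails under censoring, already with one binary covariate, and no choice of unadjusted estimator restores it. We then ask when the ordinary KM estimator reaches the bound. It does so among baseline designs under fine stratification (Theorem~\ref{thm:km}), a setting that \citet{ChenLi2026} left for future work. If a small last wave is enrolled later, its assignments can cancel the effect of all earlier dropout on the whole KM curve, under a condition that is necessary and sufficient (Theorems~\ref{thm:steer} and~\ref{thm:cox}).

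The reason for the bound is geometric. A design can act on any function of what it has seen, and a blind analyst can average any function of the outcome. Together they command the \emph{sums} of such functions, but no interaction between the two. The efficient influence function contains an interaction, because it weights each patient's follow-up by that patient's prognosis. To make this a bound for arbitrary estimators, we prove that every interaction statistic is asymptotically Gaussian and independent of the unlinked data. Unlinked data have been studied as broken samples \citep{BaiHsing2005} and as permutation mixtures \citep{HanNilesWeed2024}, and, for finite alphabets, in shuffled privacy \citep{Shvets2026}. The closest result is that of \citet{Harchaoui2020}, who showed for independent, identically distributed pairs that the conditional \emph{mean} of a linear statistic given the two marginal samples is asymptotically its additive projection. We need the whole conditional law, with covariates selected by an arbitrary design. We obtain it by the exchangeable pairs method of \citet{Stein1986}, whose use for weighted random permutations is not new; see, for example, \citet{MukherjeeTagami2023}.

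Section~\ref{sec:prelim} sets out the model, the designs and the influence functions. Section~\ref{sec:bound} gives the information bound, and Section~\ref{sec:km} treats its attainment by the KM estimator. Section~\ref{sec:numerical} evaluates the bound in an example, and Section~\ref{sec:discussion} concludes. All proofs are in the Supplementary Materials that follow the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and survival function estimands}

Patient $i$ has covariates $Z_i\in\mathbb R^p$, and potential event and censoring times $T_i(a)$ and $C_i(a)$ under treatment $a\in\{0,1\}$. Follow-up ends at $\tau<\infty$.

\begin{assumption}[Super-population]\label{asp:iid}
The vectors $\{Z_i,T_i(1),T_i(0),C_i(1),C_i(0)\}$, $i=1,\ldots,n$, are independent with a common law $\bbP$.
\end{assumption}

\begin{assumption}[Censoring and hazards]\label{asp:cens}
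For $a=0,1$, $C(a)$ is independent of $\{T(a),Z\}$. On $[0,\tau]$, $T(a)$ has a conditional hazard $\lambda_a(u|z)$ and $C(a)$ has a hazard $\gamma_a(u)$. These are measurable, with $B^{-1}\le\lambda_a\le B$ and $0\le\gamma_a\le B$ for some $B<\infty$.
\end{assumption}

Assumption~\ref{asp:cens} is the case most favorable to an unadjusted analysis. The KM and DML estimators are both consistent, so only precision is at stake. No smoothness in $u$ or $z$ is required. Write $S_a(t|z)$, $S_a(t)$ and $G_a(t)$ for the conditional event, marginal event and censoring survival functions, and $\lambda_a(u)$ for the marginal event hazard. The estimand is the pair of curves $S=(S_1,S_0)$ on $[0,\tau]$.

Under the assigned treatment $A_i$ we observe $O_i=(X_i,\Delta_i)$, where $X_i=T_i\wedge C_i\wedge\tau$ and $\Delta_i$ indicates an event. A patient with $X_i<\tau$ and $\Delta_i=0$ has dropped out. Let $N_i^T$ and $N_i^C$ count events and dropouts, let $Y_i(u)=\one(X_i\ge u)$, and put
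\[
\dd M_i^T=\dd N_i^T-Y_i\lambda_{A_i}(u|Z_i)\,\dd u,\qquad \dd M_i^C=\dd N_i^C-Y_i\gamma_{A_i}(u)\,\dd u .
\]

\subsection{Designs and blind analyses}

Patients are enrolled in a fixed number $J$ of consecutive waves $I_1,\ldots,I_J$, with $|I_j|\to\infty$ and $|I_j|/n\to\omega_j\ge0$. Let $j(i)$ be the wave of patient $i$. When the last wave is assigned, wave $j$ has been followed for a time $r_j$, where $\tau\ge r_1\ge\cdots\ge r_J=0$. The \emph{early data} $V_i$ consist of $Z_i$ together with $O_i$ if $X_i\le r_{j(i)}$, and otherwise of $Z_i$ and the fact that $X_i>r_{j(i)}$. The schedule will matter mainly through
\[
w(u)=\sum_{j=1}^J\omega_j\one(r_j<u),
\]
the fraction of patients who reach follow-up time $u$ only after the last assignment.

A \emph{design} is any rule that determines $A_i$ from $Z_1,\ldots,Z_n$, the early data $V_1,\ldots,V_{i-1}$, and an independent random seed $U$. When $J=1$ we have $w=1$ on $(0,\tau]$, and we speak of a \emph{baseline design}. Fix allocation proportions $\pi_1=1-\pi_0\in(0,1)$.

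\begin{assumption}[Allocation ratio]\label{asp:design}
For every $j$ and every bounded measurable $k$, $n^{-1}\sum_{i\in I_j}(A_i-\pi_1)k(Z_i)=\op(1)$. Moreover, $\sum_{i=1}^n(A_i-\pi_1)=\Op(\sqrt n)$.
\end{assumption}

Assumption~\ref{asp:design} says only that the design delivers the stated ratio. It holds under simple randomization, rerandomization with a fixed threshold, and highly stratified designs. By Hoeffding's inequality it also holds for rerandomization with fixed arm sizes under any criterion and any number of covariates, if the conditional acceptance probability is $e^{-o(n)}$.

An estimator $\Theta_n$ of $S$ is a pair of c\`adl\`ag functions whose value at each $t$ is measurable. It is \emph{blind} if it is a function of the unordered collection of triples $\{j(i),A_i,O_i\}$. Examples are the pair of KM curves $\widehat S^{\km}$ and any smoothed, parametric or Bayesian fit that omits the covariates.

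We compare procedures over local alternatives. A \emph{direction} $g$ consists of bounded functions $b(z)$, $\alpha_a(u,z)$ and $\eta_a(u)$, $a=0,1$, with $\E b(Z)=0$. Under $\bbP_{n,g}$, the covariate law is multiplied by $1+b/\sqrt n$, the hazard $\lambda_a$ by $1+\alpha_a/\sqrt n$, and $\gamma_a$ by $1+\eta_a/\sqrt n$. Censoring therefore remains independent. Let $S_{n,g}$ be the resulting estimand. A \emph{loss} has the form $\ell(x)=\ell_0(\|x\|_\circ)$. Here $\ell_0\ge0$ is bounded, continuous and nondecreasing, and $\|\cdot\|_\circ$ is a measurable seminorm dominated by a multiple of the uniform norm. Typical choices are $\sup_t|x_1(t)-x_0(t)|$, $\sup_t|x_a(t)|$ and $|x_1(t)-x_0(t)|$ at one $t$.

\subsection{The KM and DML influence functions}\label{sec:if}

For $u\le t$, put $q_a(t,u|z)=S_a(t|z)/S_a(u|z)$ and $q_a(t,u)=S_a(t)/S_a(u)$, and let
\[
f_a(t,z)=S_a(t|z)-S_a(t),\qquad h_a(t,u,z)=q_a(t,u)-q_a(t,u|z).
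\]
Then $\E\{h_a(t,u,Z)S_a(u|Z)\}=0$. The influence function of the KM estimator in arm $a$ is $\varphi_{a,t}(O)=-\int_0^t\{q_a(t,u)/G_a(u)\}\{\dd N^T-Y\lambda_a(u)\,\dd u\}$. It has the decomposition \citep[cf.][]{RobinsRotnitzky1992}
\begin{equation}\label{eq:dec}
\varphi_{a,t}=f_a(t,Z)+e_{a,t}+c_{a,t},\qquad
e_{a,t}=-\int_0^t\frac{q_a(t,u|Z)}{G_a(u)}\,\dd M^T,\quad
c_{a,t}=\int_0^t\frac{h_a(t,u,Z)}{G_a(u)}\,\dd M^C .
\end{equation}
To check \eqref{eq:dec}, differentiate $\one(T\wedge C>u)q_a(t,u|Z)/G_a(u)$ in $u$. This gives
\[
\one(T\wedge C>t)/G_a(t)-S_a(t|Z)=e_{a,t}-\int_0^t\{q_a(t,u|Z)/G_a(u)\}\,\dd M^C,
\]
and it remains to subtract the same identity without covariates.

The efficient influence function omits $c_{a,t}$. An efficient estimator, such as DML under suitable conditions on its nuisance estimators, has the expansion
\[
\bbG_{n,a}(t)=n^{-1/2}\sum_{i=1}^n\{f_a(t,Z_i)+\pi_a^{-1}\one(A_i=a)e_{a,t,i}\}.
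\]
Let $\bbG=(\bbG_1,\bbG_0)$ be the centered Gaussian process with
\[
\Cov\{\bbG_a(s),\bbG_{a'}(t)\}=\E\{f_a(s,Z)f_{a'}(t,Z)\}+\one(a=a')\pi_a^{-1}\E(e_{a,s}e_{a,t}).
\]
For a weight function $x(u)\ge0$, define
\begin{equation}\label{eq:Sigma}
\Sigma_a[x](s,t)=\frac1{\pi_a}\int_0^{s\wedge t}x(u)\,\E\{h_a(s,u,Z)h_a(t,u,Z)S_a(u|Z)\}\frac{\gamma_a(u)}{G_a(u)}\,\dd u .
\end{equation}
Split the integral defining $c_{a,t}$ at $r_{j(i)}$ into an early and a late part. Let $\bbC^{\early}_n$ and $\bbC^{\late}_n$ be the pairs of processes whose $a$th components are the sums of these parts over arm $a$, divided by $\pi_a\sqrt n$. Let $\bbC^{\early}$ and $\bbC^{\late}$ be centered Gaussian pairs whose components have covariances $\Sigma_a[1-w]$ and $\Sigma_a[w]$. These four components are independent of each other and of $\bbG$.

\section{The information bound for blind analyses}\label{sec:bound}

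\subsection{The exact minimax risk}

Fix an arm $a$. Let $W=(j,Z,O)$, where the wave $j$ has law $(\omega_j)$ and is independent of $(Z,O)$, and $O$ is the outcome under $a$. Let $\cH_a$ be the space of square-integrable $s(W)$ with $\E(s|j,Z)=0$. It has two closed subspaces of interest:
\begin{align*}
\cT_a&=\text{the closure of }\Big\{\textstyle\int\alpha(u,Z)\,\dd M^T+\int\eta(u)\,\dd M^C:\ \alpha,\eta\text{ bounded}\Big\},\\
\cA_a&=\{s\in\cH_a:\ s=x(j,O)+y(j,V)\text{ for square-integrable }x,y\}.
\end{align*}
The first contains the scores of the model. The second contains what the analyst and the designer can compute between them. Define
\begin{equation}\label{eq:zeta}
\zeta_{a,t}=\mathop{\rm argmin}\{\|s\|:\ s\in\cA_a,\ s-e_{a,t}\perp\cT_a\}.
\end{equation}
The constraint set contains $\varphi_{a,t}-f_a(t,Z)$, so it is not empty. Let $\bbH=(\bbH_1,\bbH_0)$ be centered Gaussian with independent components, independent of $\bbG$, and with
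\[
\Cov\{\bbH_a(s),\bbH_a(t)\}=\pi_a^{-1}\E\{(\zeta_{a,s}-e_{a,s})(\zeta_{a,t}-e_{a,t})\}.
\]
Section~\ref{sec:S1} shows that $\cA_a$ is closed and that $\bbH$ has continuous paths.

\begin{theorem}\label{thm:bound}
Suppose Assumptions~\ref{asp:iid} and~\ref{asp:cens} hold.

(i) For every design satisfying Assumption~\ref{asp:design}, every sequence of blind estimators $\Theta_n$, and every loss $\ell$,
\begin{equation}\label{eq:LAM}
\sup_{H}\ \liminf_{n\to\infty}\ \max_{g\in H}\ \E_{n,g}\,\ell\{\sqrt n(\Theta_n-S_{n,g})\}\ \ge\ \E\,\ell(\bbG+\bbH),
\end{equation}
where $H$ ranges over finite sets of directions. The bound still holds if $\Theta_n$ also uses $U$ and $V_1,\ldots,V_n$.

(ii) There are a design satisfying Assumption~\ref{asp:design} and blind estimators, both allowed to depend on $\bbP$, for which $\sqrt n(\Theta_n-S_{n,g})$ converges weakly to $\bbG+\bbH$ under every $\bbP_{n,g}$. For this pair, \eqref{eq:LAM} is an equality for every loss.
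\end{theorem}

Theorem~\ref{thm:bound} identifies the best precision available when covariates enter only through the design. Monotone convergence extends \eqref{eq:LAM} to squared error and to the loss $\one(\|x\|_\circ>c)$. Hence a blind fixed-width confidence band with locally uniform coverage cannot be narrower than the band calibrated on $\bbG+\bbH$. By the last sentence of part (i), it does not help to give the analyst the imbalance statistics or the full list of covariates in each arm. What is missing is the link between a patient's covariates and that patient's late outcome. The procedure in part (ii) is a device for proving sharpness, and Section~\ref{sec:km} gives natural procedures for the main cases.

\subsection{The size of the gap}

The projection \eqref{eq:zeta} can be bounded explicitly on both sides. Let $\lambda_a^-(u)$ be the essential infimum of $\lambda_a(u|Z)$, and put
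\[
\kappa_a(u)=\frac{\lambda_a^-(u)}{\lambda_a^-(u)+\{1-w(u)\}\gamma_a(u)}\ \ge\ \frac1{1+B^2}.
\]

\begin{theorem}\label{thm:gap}
Under Assumptions~\ref{asp:iid} and~\ref{asp:cens}, in the positive semidefinite order,
\[
\Sigma_a[\kappa_aw]\ \preceq\ \Cov(\bbH_a)\ \preceq\ \Sigma_a[w].
\]
Consequently:

(i) If $w$ takes only the values $0$ and $1$, then $\bbH$ has the law of $\bbC^{\late}$. In particular, $\Cov(\bbH_a)=\Sigma_a[1]$ for baseline designs.

(ii) $\Var\{\bbH_a(t)\}=0$ if and only if $S_a(t|Z)/S_a(u|Z)$ is almost surely constant for almost every $u\le t$ with $w(u)\gamma_a(u)>0$.
\end{theorem}

Without dropout $\bbH=0$, in agreement with \citet{Bai2026}. With dropout, the gap is positive whenever the covariates predict the remaining survival of those who leave after the last assignment. An adjusted analysis replaces such a patient by others with a similar prognosis. A blind analysis cannot tell who they are, and the design could not know in time who would leave.

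The gap can be the entire benefit of adjustment. Suppose the conditional survival curves differ before time $t$ and meet at $t$, in both arms. Then $f_a(t,\cdot)=0$, and at time $t$ the bound for baseline designs equals the variance of the KM estimator under simple randomization. Yet DML is strictly more precise there if dropout occurs while the curves differ.

\section{Attaining the bound with the Kaplan-Meier estimator}\label{sec:km}

\subsection{A universal expansion and baseline designs}

Define the pair of functions $v(z)=\{f_1(\cdot,z)/\pi_1,\,-f_0(\cdot,z)/\pi_0\}$ and the imbalance process
\[
\bbD_n=n^{-1/2}\sum_{i=1}^n(A_i-\pi_1)v(Z_i).
\]
For baseline designs we use two conditions.
\begin{itemize}
\item[(B1)] $\E[\{n^{-1/2}\sum_i(A_i-\pi_1)k(Z_i)\}^2]\le C\,\E k(Z)^2$ for a constant $C$ and all square-integrable $k$.
\item[(B2)] $n^{-1/2}\sum_i(A_i-\pi_1)k(Z_i)=\op(1)$ for every bounded Lipschitz $k$.
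\end{itemize}
Both hold for matched pairs and other highly stratified designs whose mean squared within-block covariate distance tends to zero. Condition (B2) is a form of the fast balancing of \citet{Bai2026}.

\begin{theorem}\label{thm:km}
(i) Under Assumptions~\ref{asp:iid}--\ref{asp:design}, uniformly on $[0,\tau]$,
\begin{equation}\label{eq:exp}
\sqrt n(\widehat S^{\km}-S)=\bbG_n+\bbC_n^{\early}+\bbC_n^{\late}+\bbD_n+\op(1),
\end{equation}
and $(\bbG_n,\bbC_n^{\early},\bbC_n^{\late})$ converges weakly to $(\bbG,\bbC^{\early},\bbC^{\late})$.

(ii) If also $J=1$ and Conditions (B1) and (B2) hold, then $\sqrt n(\widehat S^{\km}-S_{n,g})$ converges weakly to $\bbG+\bbH$ under every $\bbP_{n,g}$.
\end{theorem}

The expansion does not require $\bbD_n$ to be tight. The projection term found by \citet{ChenLi2026} under rerandomization is part of the limit of $\bbD_n$. Theorems~\ref{thm:bound} and~\ref{thm:km}(ii) together say that the KM estimator with fine stratification is optimal among all pairs of a baseline design and a blind analysis.

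\subsection{Extensions to designs with a compensating wave}

A baseline design can at best make $\bbD_n$ vanish. A design that has seen early dropout can aim for $\bbD_n\approx-\bbC_n^{\early}$, by making its last wave deliberately unbalanced. The reachable imbalances form the space
\[
\cR=\text{the uniform closure of }\{\E[\beta(Z)v(Z)]:\ \beta\text{ bounded and measurable}\}.
\]
The requirement is that $\cR$ contain the paths of the early dropout process, up to the seminorm of interest.
\begin{itemize}
\item[(S)] $\inf_{x\in\cR}\|\bbC^{\early}+x\|_\circ=0$ almost surely.
\end{itemize}
Let the last wave have size $m$, with $m/n\to0$ and $m/(\sqrt n\log n)\to\infty$. The design needs a preliminary model of arbitrarily slow accuracy.
\begin{itemize}
\item[(P)] There are estimators $\widehat\lambda_a\ge0$ and $\widehat G_a>0$, independent of the trial data, with $\widehat\lambda_a$ and $1/\widehat G_a$ bounded by a constant. They satisfy $\sup_u|\widehat G_a-G_a|=\op(1)$ and $K_n\|\widehat\lambda_a-\lambda_a\|_{L^2(\dd u\times\bbP_Z)}=\op(1)$ for some known $K_n\to\infty$ with $K_n\le\log n$.
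\end{itemize}
We regard these estimators as part of the seed $U$. Let $\widehat S_a(t|z)=\exp\{-\int_0^t\widehat\lambda_a(u|z)\,\dd u\}$. Let $\widehat v(z)$ be $\{\widehat S_1(\cdot|z)/\pi_1,-\widehat S_0(\cdot|z)/\pi_0\}$ minus its average over all $n$ patients, and let
\[
\widehat k_a(t,u,z)=\one(u\le t)\{1-\widehat S_a(t|z)/\widehat S_a(u|z)\}/\widehat G_a(u).
\]
The \emph{compensating design} has three steps.

First, assign waves $1,\ldots,J-1$ by simple randomization. Second, compute
\begin{align*}
\widehat Q&=n^{-1/2}\sum_{i\notin I_J}(A_i-\pi_1)\widehat v(Z_i)+(\widehat C_1,\widehat C_0),\\
\widehat C_a(t)&=\frac1{\pi_a\sqrt n}\sum_{i:A_i=a}\int_0^{r_{j(i)}}\{\widehat k_a(t,u,Z_i)-\overline k_a(t,u)\}\,\dd N_i^C(u),
\end{align*}
where $\overline k_a(t,u)$ averages $\widehat k_a(t,u,Z_i)$ over the patients in arm $a$ with $X_i\wedge r_{j(i)}\ge u$. Third, choose $\beta_i\in[-K_n,K_n]$, $i\in I_J$, with $\sum\beta_i=0$, to minimize
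\[
\Big\|\widehat Q+m^{-1}\sum_{i\in I_J}\beta_i\widehat v(Z_i)\Big\|_\circ,
\]
and treat the patients of the last wave independently with probabilities $\pi_1+\sqrt n\,\beta_i/m$.

The third step is a convex program. Every assignment probability tends to $\pi_1$. The design resembles a biased coin \citep{Efron1971} and sequential rerandomization \citep{Zhou2018}, but it also corrects the imbalance created by dropout after randomization.

\begin{theorem}\label{thm:steer}
Suppose Assumptions~\ref{asp:iid} and~\ref{asp:cens} hold. Under Conditions (P) and (S), the compensating design satisfies Assumption~\ref{asp:design} and
\begin{equation}\label{eq:steer}
\big\|\sqrt n(\widehat S^{\km}-S)-\bbG_n-\bbC_n^{\late}\big\|_\circ=\op(1).
\end{equation}
The risk of $\widehat S^{\km}$ then tends to $\E\,\ell(\bbG+\bbC^{\late})$ under every $\bbP_{n,g}$. Conversely, if Condition (S) fails, no design satisfying Assumption~\ref{asp:design} achieves \eqref{eq:steer}.
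\end{theorem}

Consider one main wave followed, after a time $r$, by a compensating wave. Then $w(u)=\one(u>r)$, so by Theorem~\ref{thm:gap}(i) the KM estimator attains the bound \eqref{eq:LAM}. If $r=\tau$, then $\bbC^{\late}=0$ and the unadjusted KM estimator is asymptotically equivalent to DML. For other schedules, its excess covariance over DML is at most $1/\inf\kappa_a$ times the smallest possible.

Condition (S) is demanding, since the last wave must reproduce a whole random function. Whether it can do so depends on the richness of the covariates.

\begin{theorem}\label{thm:cox}
Suppose Assumptions~\ref{asp:iid} and~\ref{asp:cens} hold.

(i) Let $\lambda_a(u|z)=\theta^a\lambda^*(u)\rho(z)$ with $\theta>0$ and $\rho(Z)$ not constant. Suppose $\int_0^\tau(1-w)\gamma_a\,\dd u>0$ for some $a$, and take $\|x\|_\circ=\sup_t|x_1(t)-x_0(t)|$. Then Condition (S) holds if and only if the support of $\rho(Z)$ is infinite.

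(ii) Let $\lambda_a(u|z)=\lambda_a^*(u)\rho_a(z)$, where the support of $\{\rho_1(Z),\rho_0(Z)\}$ has an interior point. Then Condition (S) holds for the uniform norm of both curves.
\end{theorem}

Thus, in a Cox model, one continuous prognostic covariate lets the last wave repair the estimated survival difference at all times at once. No finite set of risk strata does.

\section{Numerical illustration}\label{sec:numerical}

We evaluate the bound in an example that needs no simulation. In both arms, let $\lambda_a(u|z)=\lambda e^{\epsilon z}$ and $\gamma_a=\gamma$, with $Z$ bounded and not constant. The target is $S_1(t)-S_0(t)$. Under simple randomization, DML improves on the KM variance by $\{\Var f_a(t,Z)+\Var\,c_{a,t}\}/(\pi_1\pi_0)$.

Take a main wave and a vanishingly small last wave at time $r$. The case $r=0$ has the same bound as baseline designs. As $\epsilon\to0$, the leading terms of $f_a$ and $h_a$ are proportional to $\lambda t\,S_a(t)$ and $\lambda(t-u)q_a(t,u)$, with the same factor $\epsilon(Z-\E Z)$ up to sign. By \eqref{eq:Sigma} and Theorem~\ref{thm:gap}(i), the share of the improvement that no design with a blind analysis can recover tends to
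\[
\frac{\varrho(r)}{1+\varrho(0)},\qquad \varrho(r)=\gamma t\int_{r/t}^1(1-x)^2e^{(\lambda+\gamma)tx}\,\dd x .
\]
Table~\ref{tab:share} reports this share. With about a quarter of patients dropping out, a fifth of the benefit of adjustment is beyond every baseline design. Delaying a small last wave by half the follow-up time removes most of this loss.

\begin{table}[htbp]
\centering
\caption{Percentage of the variance reduction from covariate adjustment that no design with a blind analysis can recover, for $\lambda t=1$ and a weak covariate effect.}\label{tab:share}
\begin{tabular}{ccccc}
\toprule
$\gamma t$ & Dropout by time $t$ & $r=0$ & $r=t/4$ & $r=t/2$\\
\midrule
0.25 & 14\% & 10.5 & 5.5 & 2.1\\
0.50 & 26\% & 20.2 & 11.1 & 4.3\\
1.00 & 43\% & 37.4 & 22.1 & 9.3\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The advantage of DML over the rerandomized KM estimator has two sources. Residual imbalance is a shortcoming of the design and can be removed. The remainder is a loss of information, and it cannot be removed by any design or any blind estimator. Its size is governed by the dropout that occurs after the last assignment. A trial that expects substantial late dropout and has prognostic covariates must use them in the analysis if it is to be efficient.

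The results have limits. They assume independent censoring that is revealed only when it occurs, bounded hazards, a fixed allocation ratio and a fixed number of waves. Censoring times known at entry would give the design more information and call for a different bound. When $w$ takes intermediate values, the bound is exact but is given by a projection rather than a formula. Finally, Theorem~\ref{thm:steer} gives no rate. In the Cox model the compensating wave inverts a Laplace transform, so convergence may be slow, and its finite-sample behavior remains to be studied.

\begin{thebibliography}{99}\small
\bibitem[Armstrong(2022)]{Armstrong2022} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Bai et~al.(2026)]{Bai2026} Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2026). On the efficiency of highly stratified experiments. \emph{Ann. Statist.} 54, 1979--2004.
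\bibitem[Bai and Hsing(2005)]{BaiHsing2005} Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.
\bibitem[Bickel et~al.(1993)]{BKRW1993} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Chen and Li(2026)]{ChenLi2026} Chen, X. and Li, F. (2026). Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393.
\bibitem[Cytrynbaum(2024)]{Cytrynbaum2024} Cytrynbaum, M. (2024). Finely stratified rerandomization designs. arXiv preprint.
\bibitem[Cytrynbaum(2026)]{Cytrynbaum2026} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\bibitem[Efron(1971)]{Efron1971} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 403--417.
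\bibitem[Gill and Johansen(1990)]{Gill1990} Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.
\bibitem[Han and Niles-Weed(2024)]{HanNilesWeed2024} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem[Harchaoui et~al.(2020)]{Harchaoui2020} Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
\bibitem[Li and Simchi-Levi(2026)]{LiSimchi2026} Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\bibitem[Li et~al.(2018)]{Li2018} Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.
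\bibitem[Lou et~al.(2026)]{Lou2026} Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.
\bibitem[Morgan and Rubin(2012)]{Morgan2012} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\bibitem[Mukherjee and Tagami(2023)]{MukherjeeTagami2023} Mukherjee, S. and Tagami, D. (2023). Inference on a class of exponential families on permutations. arXiv preprint.
\bibitem[Pestman(1995)]{Pestman1995} Pestman, W. R. (1995). Measurability of linear operators in the Skorokhod topology. \emph{Bull. Belg. Math. Soc.} 2, 381--388.
\bibitem[Robins and Rotnitzky(1992)]{RobinsRotnitzky1992} Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
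\bibitem[Shvets(2026)]{Shvets2026} Shvets, A. (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.
\bibitem[Stein(1986)]{Stein1986} Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang and Li(2024)]{WangLi2024} Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834.
\bibitem[Wang et~al.(2026)]{WangFrauen2026} Wang, Y., Frauen, D., Schweisthal, J., Schr\"oder, M., Javurek, E. and Feuerriegel, S. (2026). Adaptive experimentation for censored survival outcomes. arXiv:2605.18459.
\bibitem[Westling et~al.(2024)]{Westling2024} Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119, 1541--1553.
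\bibitem[Ye and Shao(2020)]{YeShao2020} Ye, T. and Shao, J. (2020). Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. \emph{J. R. Stat. Soc. B} 82, 1301--1323.
\bibitem[Zhou et~al.(2018)]{Zhou2018} Zhou, Q., Ernst, P. A., Morgan, K. L., Rubin, D. B. and Zhang, A. (2018). Sequential rerandomization. \emph{Biometrika} 105, 745--752.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Constants $C$ may change from line to line. The arm index is dropped when one arm is under discussion. Sums of elements of $\cH_a$ over patients omit the waves with $\omega_j=0$. For the bounded scores and influence functions of Section~\ref{sec:prelim}, including those waves changes the normalized sums by $\op(1)$.

\section{Preliminary results}\label{sec:S1}

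\subsection{The spaces $\cH_a$ and $\cA_a$}

We use the martingale representation for one right-censored observation \citep{BKRW1993}. Every $s\in\cH_a$ can be written as $\int k_j(u,Z)\,\dd M^T+\int l_j(u,Z)\,\dd M^C$, where
\begin{equation}\label{eq:coef}
\begin{aligned}
k_j(u,z)&=s\{j,z,(u,1)\}-\E(s\,|\,j,Z=z,X>u),\\
l_j(u,z)&=s\{j,z,(u,0)\}-\E(s\,|\,j,Z=z,X>u),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:norm}
\|s\|^2=\sum_j\omega_j\int_0^\tau\E\big[\{k_j^2\lambda(u|Z)+l_j^2\gamma(u)\}S(u|Z)\big]G(u)\,\dd u .
\end{equation}

Fix a wave with $r_j<\tau$. Given $X>r_j$, let $\mu$ and $\nu$ be the laws of $Z$ and $O$. Given also $Z=z$, the outcome has density proportional to $\lambda(u|z)S(u|z)G(u)$ for an event at $u$ and to $\gamma(u)S(u|z)G(u)$ for a dropout at $u$. It has mass proportional to $S(\tau|z)G(\tau)$ at $\tau$. By Assumption~\ref{asp:cens}, the ratios of these quantities at two values of $z$ are bounded. Hence $(Z,O)$ has a density $p$ with respect to $\mu\otimes\nu$, and
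\begin{equation}\label{eq:overlap}
C^{-1}\le p(z,o)\le C,\qquad\int p(z,o)\,\nu(\dd o)=\int p(z,o)\,\mu(\dd z)=1 .
\end{equation}
On $\{X\le r_j\}$, every function of $(Z,O)$ is a function of $V$. On $\{X>r_j\}$, the elements of $\cA_a$ have the form $x(O)+y(Z)$. Such functions form a closed subspace of $L^2(\mu\otimes\nu)$, and by \eqref{eq:overlap} this norm is equivalent to the true one. Therefore $\cA_a$ is closed. Let $\Pi_a$ be the projection onto it.

Put $\psi_t=\varphi_t-f(t,Z)=e_t+c_t\in\cA_a$. We have $e_t\in\cT_a$. Also $c_t\perp\cT_a$, by \eqref{eq:norm} and $\E\{h(t,u,Z)S(u|Z)\}=0$. For $s\in\cA_a$, the constraint in \eqref{eq:zeta} is therefore equivalent to $s-\psi_t\perp\Pi_a\cT_a$. It follows that \emph{$\zeta_t$ is the projection of $\psi_t$ onto the closure of $\Pi_a\cT_a$}. In particular, $\zeta_t$ is linear in $\psi_t$, and
\begin{equation}\label{eq:pyth}
\langle\zeta_s,\zeta_t\rangle=\langle e_s,e_t\rangle+\langle\zeta_s-e_s,\zeta_t-e_t\rangle .
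\end{equation}
Since $\|\zeta_t-\zeta_s\|^2\le\|\psi_t-\psi_s\|^2\le C|t-s|$, Kolmogorov's criterion gives continuous versions of $\bbG$ and $\bbH$. The same bound applies to $\bbC^{\early}$ and $\bbC^{\late}$.

\subsection{Limit theorems under an arbitrary design}

For a direction $g$, put $s_a=\int\alpha_a\,\dd M^T+\int\eta_a\,\dd M^C\in\cT_a$ and $\|g\|^2=\E b^2+\sum_a\pi_a\|s_a\|^2$.

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{asp:iid}--\ref{asp:design} hold.

(a) For integrable $k$, $n^{-1}\sum_{i\in I_j}\one(A_i=a)k(Z_i,O_i)\to\omega_j\pi_a\E k\{Z,O(a)\}$ in probability, where $O(a)$ is the outcome under $a$.

(b) For centered square-integrable $b$ and any $s_a\in\cH_a$, the sum $n^{-1/2}\sum_i\{b(Z_i)+s_{A_i}(W_i)\}$ is asymptotically normal with mean zero and variance $\E b^2+\sum_a\pi_a\|s_a\|^2$.

(c) The likelihood ratio $L_n(g)$ of $\bbP_{n,g}$ to $\bbP$ for the seed and the observed data satisfies
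\[
\log L_n(g)=\Delta_n(g)-\tfrac12\|g\|^2+\op(1),\qquad\Delta_n(g)=n^{-1/2}\sum_i\{b(Z_i)+s_{A_i}(W_i)\}.
\]
Moreover, $\sqrt n(S_{n,g}-S)\to\dot S(g)$ uniformly, where $\dot S(g)_a(t)=\E\{bf_a(t,Z)\}+\langle e_{a,t},s_a\rangle$.
\end{lemma}

\begin{proof}
Use the filtration generated by $U$, all the covariates, and $O_1,\ldots,O_i$. The assignment $A_i$ is predictable. Given the past, $O_i$ has the law of $O(A_i)$ given $Z_i$.

(a) For bounded $k$, the sum differs from its compensator by $\Op(n^{-1/2})$, and the compensator converges by Assumption~\ref{asp:design}. For integrable $k$, truncate. The error is dominated by an average of independent terms evaluated at the potential outcomes $O_i(a)$.

(b) The terms $s_{A_i}(W_i)$ are martingale differences. By (a), their conditional variances converge to a constant and Lindeberg's condition holds. The martingale central limit theorem applies conditionally on $U$ and the covariates, so the limit is independent of that of $n^{-1/2}\sum_ib(Z_i)$.

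(c) The assignments are functions of the seed and the data, so they contribute no factor to the likelihood ratio. Patient $i$ contributes to its logarithm
\[
\log(1+b/\sqrt n)+\int\log(1+\alpha/\sqrt n)\,\dd N^T-n^{-1/2}\int\alpha Y\lambda\,\dd u
\]
and an analogous term for censoring. Expand to second order and apply (a). Finally, a Taylor expansion gives $\dot S(g)_a(t)=\E(bf_a)-\E\{S_a(t|Z)\int_0^t\alpha_a\lambda_a\,\dd u\}$, and the second term equals $\langle e_{a,t},s_a\rangle$ by \eqref{eq:norm}.
\end{proof}

By (b) and (c), $\bbP_{n,g}$ is contiguous to $\bbP$, and $L_n(g)$ is uniformly integrable.

\section{A central limit theorem conditional on unlinked data}

Let $\cF_n=\sigma(U,V_1,\ldots,V_n)$, which determines all assignments. Call a set of the form $I=\{i\in I_j:A_i=a,\ X_i>r_j\}$ a \emph{group}. Let $\cU_n$ be generated by $\cF_n$ and the unordered outcomes of each group. Every estimator covered by Theorem~\ref{thm:bound}(i) is $\cU_n$-measurable.

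The design uses an outcome only through the early data. Given $U$ and the covariates, the law of the data is therefore the product of the kernels $\bbP(\dd V_i|Z_i,A_i)\bbP(\dd O_i|V_i,A_i)$, with each $A_i$ determined by $U$, the covariates and earlier $V$'s. Consequently, given $\cF_n$, the outcomes in all groups are independent. In a given group they have laws $p(Z_i,o)\nu(\dd o)$, with $p,\mu,\nu$ as in \eqref{eq:overlap}. Different groups remain independent given $\cU_n$.

Fix a group $I$ with $\omega_j>0$ and $r_j<\tau$, and in this section let $m=|I|$. By Lemma~\ref{lem:basic}(a), $m/n$ has a positive limit. For every bounded measurable $k$,
\begin{equation}\label{eq:pairs}
m^{-2}\sum_{i\ne i'\in I}k(Z_i,Z_{i'})=\iint k\,\dd\mu\,\dd\mu+\op(1).
\end{equation}
Indeed, Lemma~\ref{lem:basic}(a) gives \eqref{eq:pairs} for finite sums of products of bounded functions, and these are dense in $L^1(\bbP_Z\otimes\bbP_Z)$. The approximation error is controlled by the corresponding average over all pairs of patients.

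\begin{lemma}\label{lem:shuffle}
Let $\xi(z,o)$ be square integrable under $p\,\dd\mu\,\dd\nu$, with $\E(\xi|Z)=\E(\xi|O)=0$ and variance $\sigma^2$ under that law. Put $\Xi=m^{-1/2}\sum_{i\in I}\xi(Z_i,O_i)$. Then $\E(e^{\mathrm it\Xi}|\cU_n)\to e^{-t^2\sigma^2/2}$ in probability for every real $t$.
\end{lemma}

\begin{proof}
Put $\chi=p\xi$. The conditions on $\xi$ say that $\int\chi\,\dd\nu=\int\chi\,\dd\mu=0$. Truncating $\chi$ and then centering it in each variable under $\mu\otimes\nu$ preserves these conditions. It approximates $\xi$ in $L^2$ by \eqref{eq:overlap}, and changes $\Xi$ by an amount that is small in probability, by Lemma~\ref{lem:basic}(a). We may therefore assume that $\xi$ is bounded. Below, $\E'$ is expectation given $\cF_n$.

\emph{Step 1: a kernel that changes sign under a swap.} Define
\[
K\{(z,o),(z',o')\}=\frac{\chi(z,o)+\chi(z',o')-\chi(z,o')-\chi(z',o)}{p(z,o)\,p(z',o')},
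\]
and let $K_{ii'}$ be its value at patients $i$ and $i'$. The kernel is bounded and symmetric in the two patients. Its numerator changes sign when $o$ and $o'$ are exchanged. Integrating over $O_{i'}$ gives
\begin{equation}\label{eq:proj}
\E'(K_{ii'}|O_i)=\xi(Z_i,O_i)-\frac{\chi(Z_{i'},O_i)}{p(Z_i,O_i)},\qquad\E'K_{ii'}=0 .
\end{equation}
Let $\epsilon(o)=m^{-1}\sum_{i\in I}\chi(Z_i,o)$. Hoeffding's decomposition and \eqref{eq:proj} yield
\[
m^{-3/2}\sum_{i<i'}K_{ii'}=\Xi-m^{-1/2}\sum_{i\in I}\frac{\epsilon(O_i)}{p(Z_i,O_i)}+R,\qquad\E'R^2\le C/m .
\]
The summands of the middle term are independent and centered, since $\int\epsilon\,\dd\nu=0$. The variance of that term is at most $C\int\epsilon^2\,\dd\nu$. By \eqref{eq:pairs}, $\int\epsilon^2\,\dd\nu$ tends in probability to $\int(\int\chi\,\dd\mu)^2\,\dd\nu=0$. Hence
\begin{equation}\label{eq:ustat}
\E'\Big|\Xi-m^{-3/2}\sum_{i<i'}K_{ii'}\Big|=\op(1).
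\end{equation}

\emph{Step 2: the swap identity.} Let $F$ be complex and $\cU_n$-measurable with $|F|\le1$. Exchanging $O_i$ and $O_{i'}$ leaves $F$ unchanged. It replaces $\Xi$ by $\Xi-m^{-1/2}d_{ii'}$, where
\[
d_{ii'}=\xi(Z_i,O_i)+\xi(Z_{i'},O_{i'})-\xi(Z_i,O_{i'})-\xi(Z_{i'},O_i).
\]
The denominator of $K_{ii'}$ cancels the density of $(O_i,O_{i'})$ with respect to $\nu\otimes\nu$. Changing variables by the swap therefore gives
\[
\E'(FK_{ii'}e^{\mathrm it\Xi})=\tfrac12\E'\big[FK_{ii'}\{e^{\mathrm it\Xi}-e^{\mathrm it(\Xi-d_{ii'}/\sqrt m)}\}\big].
\]
Sum over pairs, expand the exponential and use \eqref{eq:ustat}. Uniformly in $F$ and in $t$ from a compact set,
\begin{equation}\label{eq:stein}
\E'(F\Xi e^{\mathrm it\Xi})=\mathrm it\,\E'(Fe^{\mathrm it\Xi}D)+\op(1),\qquad D=\frac1{2m^2}\sum_{i<i'}K_{ii'}d_{ii'} .
\end{equation}

\emph{Step 3: the variance.} Given $\cF_n$, $D$ has variance $O(1/m)$. By \eqref{eq:pairs}, its mean tends in probability to $\frac14\E(Kd)$, computed for two independent draws from $p\,\dd\mu\,\dd\nu$. Write $\xi$ and $\xi'$ for the values of $\xi$ at the two draws. The sign change of the numerator gives $\E(Kd)=2\E\{K(\xi+\xi')\}$. Averaging \eqref{eq:proj} over $Z_{i'}\sim\mu$ shows that the conditional mean of $K$ given the first draw is $\xi$. Hence $\E(Kd)=4\sigma^2$, and $\E'|D-\sigma^2|=\op(1)$.

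Put $\Psi(t)=\E'(Fe^{\mathrm it\Xi})$. By \eqref{eq:stein}, $\Psi'(t)=-\sigma^2t\,\Psi(t)+\op(1)$. Thus $\Psi(t)=e^{-t^2\sigma^2/2}\E'F+\op(1)$ uniformly in $F$. Taking the supremum over $F$ gives $\E'|\E(e^{\mathrm it\Xi}|\cU_n)-e^{-t^2\sigma^2/2}|=\op(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}

\subsection{The lower bound}

Fix a direction $g$, and put $\xi_a=s_a-\Pi_as_a$. Subtracting the conditional mean given $(j,Z)$ turns any square-integrable $x(j,O)+y(j,V)$ into an element of $\cA_a$. Hence $\xi_a$ is orthogonal to all such sums. It therefore vanishes on $\{X\le r_j\}$, and on $\{X>r_j\}$ it satisfies the conditions of Lemma~\ref{lem:shuffle}. Write
\[
\Delta_n(g)=\Delta_n^*(g)+\Xi_n+\op(1),\qquad\Delta_n^*(g)=n^{-1/2}\sum_i\{b(Z_i)+(\Pi_{A_i}s_{A_i})(W_i)\},
\]
where $\Xi_n=n^{-1/2}\sum_i\xi_{A_i}(W_i)$. Let $\|g\|_*^2=\E b^2+\sum_a\pi_a\|\Pi_as_a\|^2$.

The statistic $\Delta_n^*(g)$ is $\cU_n$-measurable, because it is a sum of functions of the early data and of the outcomes separately. It is linear in $g$, and by Lemma~\ref{lem:basic}(b) it is asymptotically $N(0,\|g\|_*^2)$. Apply Lemma~\ref{lem:shuffle} to each group, and use the independence of the groups given $\cU_n$. The conditional law of $\Xi_n$ given $\cU_n$ then converges in probability to that of $\Xi\sim N(0,\|g\|^2-\|g\|_*^2)$.

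The likelihood ratio restricted to $\cU_n$ is $\E\{L_n(g)|\cU_n\}$. For fixed $M$, Lemma~\ref{lem:basic}(c) gives
\[
\E\{L_n(g)\wedge M|\cU_n\}=\Phi_M\{\Delta_n^*(g)\}+\op(1),\qquad\Phi_M(x)=\E\big(e^{x+\Xi-\|g\|^2/2}\wedge M\big).
\]
As $M\to\infty$, $\Phi_M(x)\to e^{x-\|g\|_*^2/2}$ locally uniformly. Uniform integrability of $L_n(g)$ removes the truncation. We conclude that
\begin{equation}\label{eq:LAN}
\log\E\{L_n(g)|\cU_n\}=\Delta_n^*(g)-\tfrac12\|g\|_*^2+\op(1).
\end{equation}
That is, the unlinked experiment is locally asymptotically normal with norm $\|\cdot\|_*$.

Since $\zeta_{a,t}\in\cA_a$ and $\zeta_{a,t}-e_{a,t}\perp\cT_a$, Lemma~\ref{lem:basic}(c) gives
\[
\dot S(g)_a(t)=\E\{bf_a(t,Z)\}+\pi_a\langle\zeta_{a,t}/\pi_a,\Pi_as_a\rangle .
\]
So this coordinate of $\dot S$ is represented, in the inner product of $\|\cdot\|_*$, by $f_a(t,\cdot)$ together with $\zeta_{a,t}/\pi_a$ in arm $a$ and zero in the other arm. The representer lies in the completion of the space of directions, because $\zeta_{a,t}$ lies in the closure of $\Pi_a\cT_a$. The representers are bounded in norm, so $\dot S$ is continuous. By \eqref{eq:pyth}, their inner products are the covariances of $\bbG+\bbH$.

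We now use the local asymptotic minimax theorem \citep[Theorem~3.11.5]{vdVW1996}. It concerns experiments that satisfy \eqref{eq:LAN} on a linear subspace of a Hilbert space, and a Banach-valued parameter with a continuous linear derivative $\dot S$. If a tight centered Gaussian element with covariance $\dot S\dot S^*$ exists, the theorem states that the left side of \eqref{eq:LAM} is at least the expected loss of that element, for every subconvex loss and every weakly measurable estimator sequence. We apply it on a linear complement of the null space of $\|\cdot\|_*$, with Gaussian element $\bbG+\bbH$. Our estimators are weakly measurable, since continuous linear functionals on the c\`adl\`ag functions with the uniform norm are measurable for the coordinate $\sigma$-field \citep{Pestman1995}. This proves part (i).

\subsection{Attainment}

Draw provisional assignments by simple randomization, and consider
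\[
\mathbb Y_{n,a}(t)=n^{-1/2}\sum_i\{f_a(t,Z_i)+\pi_a^{-1}\one(A_i=a)\zeta_{a,t}(W_i)\}
\]
on a finite dyadic grid in $[0,\tau]$. Write $\zeta_{a,t}=x(j,O)+y(j,V)$, with both terms centered within each wave. Then $\mathbb Y_n=\mathbb Y_n'+\mathbb Y_n''$, where $\mathbb Y'_n$ collects the terms $x$ and is blind. The vector $\mathbb Y_n''$ is known to the designer before the last wave is treated, since $r_J=0$. Both vectors are tight.

The designer rounds $\mathbb Y_n''$ to a codebook of $M$ vectors. The designer then overrides the last $M-1$ assignments, so that the number treated, modulo $M$, is the index of the codeword. The analyst reads the codeword from the number treated and adds it to $\mathbb Y_n'$, computed from the actual data. Let $\widetilde{\mathbb Y}_n$ be the linear interpolation of the result, and put $\Theta_n=S+n^{-1/2}\widetilde{\mathbb Y}_n$. This estimator is blind.

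For a fixed grid and fixed $M$, the override changes $\mathbb Y_n'$ by $\op(1)$, and the interpolation of $\mathbb Y_n$ converges weakly to the interpolation of $\bbG+\bbH$. By tightness, the rounding error can be made arbitrarily small in probability by choosing the codebook. As the grid is refined, the interpolation of $\bbG+\bbH$ converges uniformly to $\bbG+\bbH$. By a diagonal argument we can therefore refine the nested grids and the codebook with $n$, keeping $M\le\min(|I_J|,\log n)$, so that two properties hold under $\bbP$. First, $\widetilde{\mathbb Y}_n$ converges weakly to $\bbG+\bbH$. Second, $\widetilde{\mathbb Y}_n(t)=\mathbb Y_n(t)+\op(1)$ at each dyadic $t$.

The design satisfies Assumption~\ref{asp:design}, and the override changes $\Delta_n(g)$ by $\op(1)$. Thus $\widetilde{\mathbb Y}_n$ and $\Delta_n(g)$ are jointly asymptotically Gaussian, with covariance $\E(bf_a)+\langle\zeta_{a,t},s_a\rangle=\dot S(g)_a(t)$. By Le Cam's third lemma, $\widetilde{\mathbb Y}_n$ converges to $\bbG+\bbH+\dot S(g)$ under $\bbP_{n,g}$. Subtracting $\sqrt n(S_{n,g}-S)$ proves part (ii). \qed

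\section{Proof of Theorem~\ref{thm:gap}}

Fix an arm, times $t_1,\ldots,t_L$ and real coefficients $b_1,\ldots,b_L$. Let $\psi$, $e$, $c$ and $\zeta$ be the corresponding linear combinations. Then $c=\int\widetilde h\,\dd M^C$, where
\[
\widetilde h(u,z)=\sum_{i=1}^Lb_i\one(u\le t_i)h(t_i,u,z)/G(u),\qquad\E\{\widetilde h(u,Z)S(u|Z)\}=0 .
\]
By linearity, $\zeta$ minimizes $\|s-e\|$ over $s\in\cA_a$ with $s-e\perp\cT_a$. We must show that
\begin{equation}\label{eq:twosided}
\int\kappa w\,\E\{\widetilde h^2S(u|Z)\}\gamma G\,\dd u\ \le\ \|\zeta-e\|^2\ \le\ \int w\,\E\{\widetilde h^2S(u|Z)\}\gamma G\,\dd u .
\end{equation}

\emph{Upper bound.} The early part $c^{\early}$ of $c$ is a function of $(j,V)$. So $e+c^{\late}=\psi-c^{\early}$ belongs to $\cA_a$. Also $c^{\late}\perp\cT_a$. Hence $\|\zeta-e\|\le\|c^{\late}\|$, which is the upper bound.

\emph{Lower bound.} Let $(k_j,l_j)$ be the coefficients of $\zeta-e$. Orthogonality to every $\int\alpha\,\dd M^T$ gives
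\begin{equation}\label{eq:c1}
\sum_j\omega_jk_j(u,z)=0\quad\text{almost everywhere}.
\end{equation}
The element $\zeta-\psi$ has coefficients $(k_j,l_j-\widetilde h)$, and it has the form $x(j,O)+y(j,V)$. For $u>r_j$, \eqref{eq:coef} shows that the difference of its two coefficients is $x\{j,(u,0)\}-x\{j,(u,1)\}$, which does not depend on $z$. So, almost everywhere on $\{\gamma>0\}$,
\begin{equation}\label{eq:c2}
l_j(u,z)-k_j(u,z)=\widetilde h(u,z)+d_j(u)\qquad\text{whenever }r_j<u,
\end{equation}
for some functions $d_j$.

Fix $u$ with $w=w(u)>0$ and $\gamma(u)>0$. Let $\overline k$, $\overline l$ and $\overline d$ be the $\omega$-weighted averages over the waves with $r_j<u$. By the Cauchy--Schwarz inequality and \eqref{eq:c1},
\[
\sum_j\omega_jl_j^2\ge w\overline l^{\,2},\qquad\sum_j\omega_jk_j^2\ge w\overline k^{2}+\frac{w^2\overline k^{2}}{1-w}=\frac{w\overline k^{2}}{1-w}.
\]
When $w=1$, \eqref{eq:c1} gives $\overline k=0$ and we read the last expression as zero. A second use of the Cauchy--Schwarz inequality and \eqref{eq:c2} give
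\[
\sum_j\omega_j(k_j^2\lambda+l_j^2\gamma)\ \ge\ \frac{w(\overline l-\overline k)^2}{(1-w)/\lambda+1/\gamma}\ \ge\ \kappa w\gamma\,(\widetilde h+\overline d)^2 .
\]
Multiply by $S(u|Z)$ and take expectations. The cross term between $\widetilde h$ and $\overline d$ vanishes, so $\overline d$ can be dropped. Integrating as in \eqref{eq:norm} proves \eqref{eq:twosided}.

If $w\in\{0,1\}$, then $\kappa w=w$, which gives (i). Since $\kappa$ is bounded below, $\Var\{\bbH_a(t)\}=0$ exactly when $\Sigma_a[w](t,t)=0$. Finally, $h(t,u,Z)=0$ almost surely exactly when $q(t,u|Z)$ is almost surely constant. This gives (ii). \qed

\section{Proof of Theorem~\ref{thm:km}}

\begin{lemma}\label{lem:tight}
Let $\xi_i(t)$ be martingale differences in $i$ for the filtration of Lemma~\ref{lem:basic}. Suppose $\xi_i(0)=0$ and $|\xi_i(t)-\xi_i(s)|\le C\{t-s+\one(s<T_i\wedge C_i\le t)\}$ for $s<t\le\tau$. Then $n^{-1/2}\sum_i\xi_i$ is bounded in probability and asymptotically equicontinuous.
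\end{lemma}

\begin{proof}
The conditional probability that $s<T_i\wedge C_i\le t$ is at most $2B(t-s)$. By Rosenthal's inequality for martingales, an increment of the process over a length $\delta$ has fourth moment at most $C(\delta^2+\delta/n)$. Its linear interpolation on a grid of mesh $\tau/n$ thus satisfies the bound $C\delta^2$ for all $\delta$, and is tight by Kolmogorov's criterion. The interpolation error is at most $Cn^{-1/2}$ times one plus the largest number of observed times in a grid cell. That number is $\Op(\log n)$, as one sees by counting the potential times under both treatments.
\end{proof}

Lemma~\ref{lem:tight} applies to the terms $e$, $c^{\early}$ and $c^{\late}$. The sum of the terms $f$ is tight because they are independent and uniformly Lipschitz in $t$. The four kinds of terms are mutually orthogonal. Lemma~\ref{lem:basic}(b) now gives the weak convergence in part (i).

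For the expansion, fix an arm with $n_a$ patients, and let averages be taken over that arm. Let $\overline S(t)$ be the average of $S(t|Z_i)$, and let $\overline\lambda$ be its hazard. By Assumption~\ref{asp:design} and boundedness, $\overline S\to S$ uniformly and $\overline\lambda\to\lambda$ in $L^1[0,\tau]$, in probability. Let $\widehat N$ and $\widehat Y$ be the averages of $N_i^T$ and $Y_i$. The averages of their conditional means given $(Z_i,A_i)$ are $\overline N=\int\overline Y\,\overline\lambda\,\dd u$ and $\overline Y=\overline SG$. Thus
\[
\overline M(t):=\widehat N(t)-\int_0^t\widehat Y\overline\lambda\,\dd u=(\widehat N-\overline N)(t)-\int_0^t(\widehat Y-\overline Y)\overline\lambda\,\dd u .
\]
By Lemma~\ref{lem:tight}, $\sqrt n(\widehat N-\overline N)$ and $\sqrt n(\widehat Y-\overline Y)$ are bounded in probability and asymptotically equicontinuous. The same is then true of $\sqrt n\,\overline M$. Moreover, $\overline\lambda$ can be replaced by $\lambda$ in the last integral, at a cost $\op(n^{-1/2})$.

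With probability tending to one, $\widehat Y(\tau)$ is bounded away from zero. Duhamel's equation \citep{Gill1990} then gives
\[
\widehat S^{\km}(t)-\overline S(t)=-\overline S(t)\int_0^t\frac{\widehat S^{\km}(u-)}{\overline S(u)\widehat Y(u)}\,\dd\overline M(u).
\]
The integrand has total variation $\Op(1)$, so integration by parts shows that the left side is $\Op(n^{-1/2})$ uniformly. The integrand therefore converges uniformly to $1/(SG)$. It may be replaced by this limit: approximate $\sqrt n\,\overline M$ uniformly by a step function on a fixed fine grid, and integrate the remainder by parts. Since $\E(\varphi_t|Z)=f(t,Z)$, we obtain
\[
\widehat S^{\km}(t)-\overline S(t)=n_a^{-1}\sum_{i:A_i=a}(e_{t,i}+c_{t,i})+\op(n^{-1/2}).
\]
Next, $\overline S-S=n_a^{-1}\sum_{i:A_i=a}f(\cdot,Z_i)$ is uniformly $\op(1)$, and $n_a/(n\pi_a)=1+\Op(n^{-1/2})$. So $n_a$ can be replaced by $n\pi_a$ in both sums. Writing $\one(A_i=a)=\pi_a+\{\one(A_i=a)-\pi_a\}$ in the sum of the $f$'s proves \eqref{eq:exp}.

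For part (ii), bounded Lipschitz functions are dense in $L^2(\bbP_Z)$. Conditions (B1) and (B2) thus give $\bbD_n(t)=\op(1)$ for each $t$. As $v$ is uniformly Lipschitz in $t$, (B1) gives $\E|\bbD_n(t)-\bbD_n(s)|^2\le C|t-s|^2$. Kolmogorov's criterion makes the convergence uniform, and contiguity carries it to $\bbP_{n,g}$. The asymptotic covariance of $\Delta_n(g)$ with $\bbG_n$ is $\dot S(g)$, and with $\bbC_n^{\late}$ it is zero. By Le Cam's third lemma,
\begin{equation}\label{eq:regular}
\bbG_n+\bbC_n^{\late}-\sqrt n(S_{n,g}-S)\ \text{ converges weakly to }\ \bbG+\bbC^{\late}\quad\text{under }\bbP_{n,g}.
\end{equation}
This holds for any $J$. When $J=1$, $\bbC_n^{\early}=0$ and Theorem~\ref{thm:gap}(i) completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:steer} and~\ref{thm:cox}}

\subsection{Proof of Theorem~\ref{thm:steer}}

The space $\cR$ is closed, linear and separable. It contains every point $x$ of the support of $v(Z)$: take $\beta$ to be the normalized indicator that $v(Z)$ lies in a small ball around $x$. Thus $\bbD_n\in\cR$ almost surely, under any design.

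\emph{Necessity.} By \eqref{eq:exp}, the left side of \eqref{eq:steer} equals $\|\bbC_n^{\early}+\bbD_n\|_\circ+\op(1)$. This is at least $\inf_{x\in\cR}\|\bbC_n^{\early}+x\|_\circ+\op(1)$. The infimum is a Lipschitz function of $\bbC_n^{\early}$, so it converges in law to the quantity in (S). Hence \eqref{eq:steer} implies (S).

\emph{Sufficiency.} The assignment probabilities lie in $(0,1)$ for large $n$, since $K_n\sqrt n/m\to0$. Assumption~\ref{asp:design} holds because $m=o(n)$ and $\sum\beta_i=0$. Condition throughout on the preliminary estimators. Let
\[
Q_n=\bbC_n^{\early}+n^{-1/2}\sum_{i\notin I_J}(A_i-\pi_1)v(Z_i).
\]

\emph{Step 1: $\widehat Q=Q_n+\op(1)$ uniformly.} The integrand of $\widehat C_a$ sums to zero over each risk set, so $\dd N_i^C$ can be replaced by $\dd M_i^C$. Let $k$ be $\widehat k$ evaluated at the true functions, and let $k_0(t,u)=\E\{k(t,u,Z)|X\ge u\}$. Then $k-k_0=h/G$ for $u\le t$.

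Under simple randomization, the $M_i^C$ are orthogonal martingales in follow-up time, and the integrands are predictable. Centering within a risk set does not increase a sum of squares. Given the risk set at $u$, the covariates of its members are independent draws from the law of $Z$ given $X\ge u$. These facts give
\[
\E\{\widehat C_a(t)-\bbC_{n,a}^{\early}(t)\}^2\le C\int_0^\tau\E\{(\widehat k-k)^2(t,u,Z)\}\,\dd u+C/n=\op(1).
\]
We also have $\sup_t|\widehat S_a(t|z)-S_a(t|z)|\le\int|\widehat\lambda_a-\lambda_a|\,\dd u$, and the sample mean of $v(Z_i)$ is uniformly $\Op(n^{-1/2})$. Hence, by Condition (P),
\begin{equation}\label{eq:vhat}
n^{-1}\sum_{i=1}^n\|\widehat v(Z_i)-v(Z_i)\|_\infty^2=\op(1),\qquad K_nm^{-1}\sum_{i\in I_J}\|\widehat v(Z_i)-v(Z_i)\|_\infty=\op(1).
\end{equation}
The first bound shows that the imbalance terms of $\widehat Q$ and $Q_n$ differ by $\op(1)$ at each $t$. All integrands and summands are uniformly Lipschitz in $t$, so all the processes have increments with second moment at most $C|t-s|^2$. Kolmogorov's criterion makes the convergence uniform.

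\emph{Step 2: the effect of the last wave.} Given the $\beta_i$, the same second-moment argument gives
\[
n^{-1/2}\sum_{i\in I_J}(A_i-\pi_1)v(Z_i)=m^{-1}\sum_{i\in I_J}\beta_iv(Z_i)+\Op(\sqrt{m/n})
\]
uniformly. With Step 1 and the second bound in \eqref{eq:vhat},
\begin{equation}\label{eq:resid}
\bbC_n^{\early}+\bbD_n=\widehat Q+m^{-1}\sum_{i\in I_J}\beta_i\widehat v(Z_i)+\op(1).
\end{equation}

\emph{Step 3: the minimum tends to zero.} The process $Q_n$ converges weakly to $\bbC^{\early}+\bbD$, where $\bbD$ is Gaussian and lies in $\cR$ almost surely. Choose bounded functions $\beta^{(1)},\beta^{(2)},\ldots$ such that the elements $x_l=\E\{\beta^{(l)}(Z)v(Z)\}$ are dense in $\cR$.

For fixed $l$, the values $\beta^{(l)}(Z_i)$, centered over $I_J$, are feasible in the convex program for large $n$. For this choice, $m^{-1}\sum\beta_i\widehat v(Z_i)\to x_l$ in probability, by \eqref{eq:vhat} and $\E v(Z)=0$. So for every $L$, the minimum is at most $\min_{l\le L}\|\widehat Q+x_l\|_\circ+\op(1)$. This bound converges in law to $\min_{l\le L}\|\bbC^{\early}+\bbD+x_l\|_\circ$. As $L\to\infty$, the latter decreases to $\inf_{x\in\cR}\|\bbC^{\early}+x\|_\circ$, which is zero by (S).

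Now \eqref{eq:resid} and \eqref{eq:exp} prove \eqref{eq:steer}. The statement about the risk follows from contiguity and \eqref{eq:regular}. \qed

\subsection{Proof of Theorem~\ref{thm:cox}}

Let $C_0$ be the space of continuous functions on $[0,\tau]$ that vanish at zero. Its dual consists of the finite signed measures on $(0,\tau]$. We use one fact about Laplace transforms. Let $\nu$ be such a measure on a bounded interval $(0,s_0]$, and suppose $\int e^{-\rho s}\nu(\dd s)$ is constant on a set of $\rho$ with an accumulation point. The transform is entire, so it is constant everywhere. Letting $\rho\to\infty$ shows that the constant is zero, and hence $\nu=0$.

\emph{Part (i), infinite support.} We show that $\{x_1-x_0:x\in\cR\}$ is dense in $C_0$, which implies (S). By the Hahn--Banach theorem, it suffices to show that a measure $\mu$ annihilating this space is zero. Let $\Lambda(t)=\int_0^t\lambda^*\,\dd u$, which is continuous and strictly increasing. Let $\mu_0$ and $\mu_1$ be the images of $\mu$ under $\Lambda$ and $\theta\Lambda$.

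Annihilation means that $\int\{f_1(t,Z)/\pi_1+f_0(t,Z)/\pi_0\}\mu(\dd t)=0$ almost surely. So the Laplace transform of $\mu_1/\pi_1+\mu_0/\pi_0$ is constant on the support of $\rho(Z)$. This support is infinite, and it is bounded by Assumption~\ref{asp:cens}. Therefore $\mu_1/\pi_1+\mu_0/\pi_0=0$. If $\theta=1$, this gives $\mu=0$. If $\theta\ne1$ and $\mu\ne0$, the largest points of the supports of $\mu_0$ and $\mu_1$ are $s^*>0$ and $\theta s^*\ne s^*$, a contradiction.

\emph{Part (i), finite support.} Now $\cR$ is finite dimensional, so (S) would force the covariance of $\bbC_1^{\early}-\bbC_0^{\early}$ to have finite rank. This covariance dominates $\Sigma_a[1-w]$ for each $a$. Take an arm with $\int(1-w)\gamma_a\,\dd u>0$. For any $L$, choose $0=t_0<t_1<\cdots<t_L$ such that $(1-w)\gamma_a$ has a positive integral over every $(t_{l-1},t_l)$.

Consider a nonzero combination $\sum_lb_l\bbC_a^{\early}(t_l)$, and let $l$ be the largest index with $b_l\ne0$. For $u\in(t_{l-1},t_l)$, only $b_lh_a(t_l,u,Z)$ enters its variance in \eqref{eq:Sigma}. This variable is not almost surely zero, because $q_a(t_l,u|Z)=\exp[-\theta^a\{\Lambda(t_l)-\Lambda(u)\}\rho(Z)]$ is not constant. The variance is thus positive, and the rank is at least $L$. As $L$ is arbitrary, (S) fails.

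\emph{Part (ii).} Suppose a pair of measures annihilates $\cR$. Let $F_1$ and $F_0$ be the Laplace transforms of their images under the two cumulative baseline hazards. Then $F_1(\rho_1)/\pi_1-F_0(\rho_0)/\pi_0$ is constant on an open set of pairs $(\rho_1,\rho_0)$. Each $F_a$ is therefore constant on an interval, and both measures vanish. Hence $\cR=C_0\times C_0$, and (S) holds. \qed

\end{document}
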